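# A SHORT PROOF OF BICKEL'S THEOREM ON DOING WELL AT A POINT, WITH THE EXACT RATE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $X\sim N(\theta,1)$. Let $1+\Delta(t)$ be the smallest maximum mean squared error of an estimate of $\theta$ whose mean squared error at $\theta=0$ is at most $1-t$. Bickel (1982) proved that, as $t\to0$, $\Delta(t)$ is of smaller order than $t^2$ and of larger order than every higher power of $t$. We

(1) Prove this directly from one explicit estimate and one explicit prior.

(2) Obtain from the same two computations that $\Delta(t)\sim \pi^2t^2/(4\log(1/t))$ as $t\to0$.

and (3) Include a brief proof, by standard arguments, of his companion theorem for $t\to1$.

## I. THE PROBLEM

For an estimate $\delta$, that is, a measurable function of $X$, put

$$M(\theta,\delta)=E_\theta(\delta(X)-\theta)^2,\qquad M(\delta)=\sup_\theta M(\theta,\delta).$$

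For $0<t<1$ put

$$\mathcal D_t=\{\delta: M(0,\delta)\le 1-t\},\qquad \mu(t)=\inf_{\delta\in\mathcal D_t}M(\delta),\qquad \Delta(t)=\mu(t)-1 .$$

The main theorem of Bickel (1982), his Theorem 3.1, says that as $t\to0$,

$$\Delta(t)=o(t^2), \tag{1.1}$$

$$t^{-(2+\varepsilon)}\Delta(t)\to\infty\quad\text{for every }\varepsilon>0. \tag{1.2}$$

His proof, the only one we know of, passes to a Lagrangian problem. It uses the existence of least favorable priors and the continuity of the multiplier. Claim (1.1) then comes from the compactness theorem of Sacks (1963) for Bayes estimates. Claim (1.2) comes from Cauchy priors corrected by kernels with arbitrarily many vanishing moments, with three integral estimates deferred to an appendix.

The proof below needs none of these steps. Its tools are integration by parts, Fejér's kernel, and Poisson's summation formula for a normal density.

Section II records the formulas for the risk that we use. Section III proves a sharp form of (1.1) and (1.2). Section IV treats $t\to1$.

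## II. THE RISK AND ITS CONNECTION TO FISHER INFORMATION

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $*$ for convolution. If $\delta(x)=x-\psi(x)$ has finite risk, expanding the square gives

$$M(\theta,\delta)-1=E_\theta[\psi^2(X)-2(X-\theta)\psi(X)]. \tag{2.1}$$

If $\psi$ and $\psi'$ are bounded and continuous, integration by parts gives

$$M(\theta,\delta)-1=E_\theta[\psi^2(X)-2\psi'(X)]. \tag{2.2}$$

**Lemma 2.1.** Let $P$ be a finite positive measure on $R$, let $f=P*\phi$, and let $I(f)=\int (f')^2/f$. If $tP\{0\}>I(f)$, then

$$\Delta(t)\ge \frac{tP\{0\}-I(f)}{P(R)} .$$

*Proof.* Take $\delta\in\mathcal D_t$ with $M(\delta)<\infty$. Since $E_\theta\psi^2\le 2+2M(\delta)$, we may integrate (2.1) against $P$ and use Fubini's theorem:

$$(M(\delta)-1)P(R\setminus\{0\})-tP\{0\}\ \ge\ \int (M(\theta,\delta)-1)\,P(d\theta)=\int(\psi^2f+2\psi f')\ \ge\ -I(f).$$

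The last step is $(\psi+f'/f)^2f\ge0$. The hypothesis now forces $M(\delta)>1$, so $P(R\setminus\{0\})$ may be replaced by $P(R)$. ∎

*Notes:*

(1) Formula (2.2) is Stein's; see Stein (1981). The computation in Lemma 2.1 is the one behind the identity of Brown (1971). Bickel also starts from these two facts.

(2) Minimizing $I(P*\phi)$ over probability measures with a prescribed atom at $0$ is a problem of Mallows (1978). Johnstone (1994) studies the regime in which the atom has mass near 1, and Koenker and Gu (2026) give numerical solutions. We use no information about the minimizer.

## III. THE EXCESS RISK FOR SMALL $t$

Throughout this section $L=\log(1/t)$.

**Theorem 3.1.** As $t\to0$,

$$\Delta(t)=\frac{\pi^2t^2}{4L}\,(1+o(1)).$$

In particular (1.1) and (1.2) hold.

*Notes:*

(1) Our estimate is built from Fejér's kernel, deconvolved as in kernel deconvolution (Stefanski and Carroll (1990)). The closest use of this kernel that we know is by Barletta and Dytso (2026). For a discrete prior with masses $p_j$ and $r=\sum p_j^2$, they use it, with a similar frequency cutoff, to prove $I(P*\phi)\ge \pi^{-2}r^2\log(1/r)$. Their bound concerns the sum of the squared masses, whereas (1.1) concerns a single atom.

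(2) The plan of inserting an atom into a nearly flat prior, in a way that convolution with $\phi$ conceals, is Bickel's. We carry it out by moving a normal piece of the prior onto a lattice. Positivity is then automatic, and the effect on the marginal density is given exactly by a classical theta series. A lattice and exponential tails both appear in the prior conjectured by Mallows.

The theorem follows from two lemmas.

**Lemma 3.1.** Fix $0<\eta\le1$. For all sufficiently small $t$,

$$\Delta(t)\le(1+\eta)^5\,\frac{\pi^2t^2}{4L}.$$

**Lemma 3.2.** Fix $s>0$. As $t\to0$,

$$\Delta(t)\ge \frac{s^2}{1+s^2}\,\frac{\pi^2t^2}{4L}\,(1+o(1)).$$

*Proof of Theorem 3.1 from Lemmas 3.1 and 3.2.* Divide both bounds by $\pi^2t^2/(4L)$ and let $t\to0$. Then let $\eta\to0$ and $s\to\infty$. For (1.1) and (1.2) alone, $\eta=s=1$ is enough. ∎

*Proof of Lemma 3.1.* In view of (2.2), we want a small $\psi$ for which $E_\theta\psi'$ is nonnegative everywhere and has a tall peak at $\theta=0$. The peak is supplied by Fejér's kernel,

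$$F(y)=\int_0^1(1-u)\cos(uy)\,du=\frac{1-\cos y}{y^2}\ge0,\qquad F(0)=\frac12,\qquad\int_0^\infty F=\frac\pi2 .$$

Put $T=\sqrt L$, and take $t$ so small that $T\ge(1+\eta)^2/\eta^2$. In particular $T\ge2$. Define

$$H(x)=\int_0^T\Big(1-\frac\omega T\Big)e^{\omega^2/2}\,\frac{\sin\omega x}{\omega}\,d\omega .$$

Our estimate is $\delta(x)=x-\psi(x)$, where

$$\psi(x)=c\,\big(H(x)+\eta\arctan x\big),\qquad c=(1+\eta)\,t/T .$$

Since $E_\theta\cos\omega X=e^{-\omega^2/2}\cos\omega\theta$,

$$E_\theta H'(X)=T\,F(T\theta). \tag{3.1}$$

To bound $H$, split $e^{\omega^2/2}$ as $1+(e^{\omega^2/2}-1)$. This gives $H(x)=\int_0^{Tx}F+G(x)$, where

$$G(x)=\int_0^Tq(\omega)\sin\omega x\,d\omega,\qquad q(\omega)=\Big(1-\frac\omega T\Big)\,\frac{e^{\omega^2/2}-1}{\omega}.$$

On $[0,T]$ the first factor of $q$ decreases from $1$ to $0$. The second increases from $0$ to at most $e^{T^2/2}/T$. Hence $\int_0^T|q|$ and $\int_0^T|q'|$ are both at most $e^{T^2/2}=t^{-1/2}$. The first integral bounds $|G(x)|$. The second bounds $|xG(x)|$, by parts, since $q(0)=q(T)=0$. Thus

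$$|H(x)|\le\frac\pi2+|G(x)|,\qquad G^2(x)\le\frac{2}{t(1+x^2)} . \tag{3.2}$$

Put $D=(1+\eta)^3\pi^2c^2/4$. By (3.2) and the inequality $(y+z)^2\le(1+\eta)y^2+(1+\eta^{-1})z^2$,

$$\psi^2(x)\le c^2\Big((1+\eta)\frac\pi2+|G(x)|\Big)^2\le D+\frac{(1+\eta)^2}{\eta T}\cdot\frac{2c}{1+x^2}\le D+\frac{2c\eta}{1+x^2}.$$

The last term is exactly the contribution of the arctangent to $2\psi'$. So $\psi^2-2\psi'\le D-2cH'$, and (2.2) and (3.1) give

$$M(\theta,\delta)\le 1+D-2(1+\eta)\,t\,F(T\theta).$$

At $\theta=0$ the right side is $1+D-(1+\eta)t$. This is at most $1-t$ for small $t$, because $D=O(t^2)$. Hence $\delta\in\mathcal D_t$. Since $F\ge0$, we conclude that $\Delta(t)\le D$, which is the stated bound. ∎

*Proof of Lemma 3.2.* Constants in $O(\cdot)$ may depend on $s$. Put

$$v=\frac{s^2}{1+s^2},\qquad T=\Big(\frac{L+2\log L}{v}\Big)^{1/2},\qquad h=\frac{2\pi}T,\qquad a=\frac{ht}4=\frac{\pi t}{2T},$$

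and

$$p(\theta)=e^{-a|\theta|},\qquad w(\theta)=\exp\Big\{-\frac12\Big(a^2s^2+\frac{\theta^2}{s^2}\Big)\Big\}.$$

By the inequality of arithmetic and geometric means, $w\le p$. Let $P$ consist of the density $p-w$ together with a mass $h\,w(kh)$ at $kh$, for each integer $k$. Then

$$tP\{0\}=4a\,e^{-a^2s^2/2}=4a(1+o(1)). \tag{3.3}$$

We compute $f=P*\phi$. Let $f_0=p*\phi$ and $W=w*\phi$. From $w\le p$ and $|p'|=ap$ a.e.,

$$W\le f_0,\qquad |f_0'|\le af_0,\qquad \int f_0=2/a . \tag{3.4}$$

The function $W$ is the $N(0,1+s^2)$ density times a constant at most $s\sqrt{2\pi}$. So $|W'(x)|\le|x|W(x)$ and $\int(1+|x|)^2W=O(1)$.

By the usual normal posterior calculation, $w(\theta)\phi(x-\theta)=W(x)\,n_x(\theta)$, where $n_x$ is the $N(vx,v)$ density. Poisson's summation formula for this density reads

$$h\sum_k n_x(kh)=1+\Theta(x),\qquad \Theta(x)=2\sum_{j\ge1}e^{-vj^2T^2/2}\cos(jTvx).$$

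Therefore

$$f=(f_0-W)+W(1+\Theta)=f_0+W\Theta . \tag{3.5}$$

Let $\kappa=\sup_x(|\Theta(x)|+|\Theta'(x)|)$. The series gives $\kappa=O(Te^{-vT^2/2})$. Since $e^{-vT^2}=t/L^2$ and $a$ is of exact order $t/\sqrt L$,

$$\kappa^2=O(t/L)=o(a).$$

By (3.4) and (3.5),

$$|f-f_0|\le\kappa f_0,\qquad |f'|\le af_0+\kappa(1+|x|)W .$$

It follows that $P(R)=\int f=(2/a)(1+o(1))$. Using $W^2/f_0\le W$, it also follows that

$$I(f)\le\frac1{1-\kappa}\int\Big[a^2f_0+2a\kappa(1+|x|)W+\kappa^2(1+|x|)^2W\Big]=2a(1+o(1)). \tag{3.6}$$

Lemma 2.1, with (3.3) and (3.6), now yields

$$\Delta(t)\ge\frac{4a-2a}{2/a}\,(1+o(1))=a^2(1+o(1))=v\,\frac{\pi^2t^2}{4L}\,(1+o(1)).\qquad∎$$

## IV. THE MINIMAX RISK FOR $t$ NEAR 1

For completeness we also prove Bickel's Theorem 4.1. Put $\ell=\sqrt{2|\log(1-t)|}$.

**Theorem 4.1.** As $t\to1$,

$$\mu(t)=2|\log(1-t)|\,(1+o(1)).$$

Moreover $M(\delta_t)=\mu(t)(1+o(1))$ for any $\delta_t\in\mathcal D_t$ such that

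$$\sup_x|\delta_t(x)-x|\le\ell\,(1+o(1)). \tag{4.1}$$

*Notes:*

(1) Bickel assumes that $\delta_t$ vanishes on $[-g,g]$, where $g\sim\ell$, and that $\delta_t(x)-x$ is uniformly $o(g)$ elsewhere. This implies (4.1).

(2) No novelty is claimed in this section. The upper bound is the usual one for soft thresholding (Efron and Morris (1971), Donoho and Johnstone (1994)). The lower bound is a truncated form of the change of measure used by Brown and Low (1996).

*Proof.* By Minkowski's inequality, every estimate satisfies

$$M(\delta)^{1/2}\le1+\sup_x|\delta(x)-x| . \tag{4.2}$$

The estimate $(|x|-\ell)_+\operatorname{sgn}x$ belongs to $\mathcal D_t$, because its risk at $0$ is

$$2\int_0^\infty y^2\phi(\ell+y)\,dy\le 2e^{-\ell^2/2}\int_0^\infty y^2\phi(y)\,dy=1-t .$$

Hence $\mu(t)^{1/2}\le1+\ell$.

Conversely, let $\delta\in\mathcal D_t$, suppose $\ell>1$, and put $\theta=\ell-\sqrt\ell$. For $x\le\ell$,

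$$\phi(x-\theta)/\phi(x)\le e^{\theta\ell-\theta^2/2}\le e^{\ell^2/2}=(1-t)^{-1}.$$

So $E_\theta[\delta^2(X);X\le\ell]\le1$. Minkowski's inequality on the event $\{X\le\ell\}$ gives

$$M(\theta,\delta)^{1/2}\ge\theta\,\Phi(\sqrt\ell)^{1/2}-1=\ell\,(1+o(1)).$$

This proves the first assertion. The second follows from the first, (4.2), and $M(\delta_t)\ge\mu(t)$. ∎

## V. REFERENCES

Barletta, L. and Dytso, A. (2026). "Fisher Information and Support Complexity of Gaussian Mixtures." arXiv:2610.21726.

Bickel, P.J. (1982). "Minimax Estimation of the Mean of a Normal Distribution Subject to Doing Well at a Point." Technical Report No. 12, Department of Statistics, University of California, Berkeley. Published in *Recent Advances in Statistics* (1983), Academic Press, New York.

Brown, L.D. (1971). "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems." *Ann. Math. Statist. 42*, 855.

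Brown, L.D. and Low, M.G. (1996). "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation." *Ann. Statist. 24*, 2524.

Donoho, D.L. and Johnstone, I.M. (1994). "Ideal Spatial Adaptation by Wavelet Shrinkage." *Biometrika 81*, 425.

Efron, B. and Morris, C. (1971). "Limiting the Risk of Bayes and Empirical Bayes Estimators, Part I: The Bayes Case." *J. Amer. Statist. Assoc. 66*, 807.

Johnstone, I.M. (1994). "On Minimax Estimation of a Sparse Normal Mean Vector." *Ann. Statist. 22*, 271.

Koenker, R. and Gu, J. (2026). "A Note on Robustifying Empirical Bayes." arXiv:2603.00704.

Mallows, C.L. (1978). Problem 78-4. *SIAM Review 20*.

Sacks, J. (1963). "Generalized Bayes Solutions in Estimation Problems." *Ann. Math. Statist. 34*, 751.

Stefanski, L.A. and Carroll, R.J. (1990). "Deconvoluting Kernel Density Estimators." *Statistics 21*, 169.

Stein, C. (1981). "Estimation of the Mean of a Multivariate Normal Distribution." *Ann. Statist. 9*, 1135.
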